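# Uniform confidence bands for many fatigue phases down to the detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct simultaneous confidence bands for the segment means of a functional time series when the segments, and the subset of them that is reported, are estimated from the same data. The number of changes may grow polynomially with the sample size $n$, and the jumps may tend to zero. The errors need only a moment of order $p>2$ and polynomial mixing. If every change exceeds the order of the detection boundary by a factor $A$, the coverage and relative width of the bands agree, up to $O(A^{-1/2}+n^{-c})$, with those of an oracle that knows the change points. The jumps need not be separated from the relevance threshold. Conversely, bands of oracle width around any estimators lose at least $c/A$ in coverage. Hence $A\to\infty$ is necessary and sufficient for uniformly valid bands of oracle width.

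## 1 Introduction

The joint angle curves of a tiring runner form a functional time series whose mean changes several times. Bastian et al. (2024) estimate these changes and single out the relevant ones, whose size exceeds a threshold $\Delta$. Bastian et al. (2025) add simultaneous confidence bands for the mean curves of the relevant phases, extending the bands of Dette et al. (2020) for data without change points. Their Theorem 1 concerns a fixed number of jumps of fixed size, separated by distances of order $n$. It gives asymptotic coverage at least $1-\alpha-\beta$, where $\beta$ is the level of the relevance test, and coverage $1-\alpha$ if no jump equals $\Delta$.

Much more is known about the locations of many small changes than about the means between them. Verzelen et al. (2023) determine the detection boundary for scalar data. Kutta et al. (2025) localise a growing number of changes in Banach spaces, and Cai and Zhou (2026) give confidence intervals for locations under non-stationary errors. As for the means, Cai and Hu (2024) construct a band for the jump at a single functional break. For scalar data, Frick et al. (2014) and Bontemps et al. (2025) obtain validity by calibrating over a large family of candidate intervals, which gives wider intervals than knowledge of the segments would.

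We show that no such widening is needed once the changes exceed the detection boundary by a factor that diverges, however slowly. We also show that a constant factor is not enough. We are not aware of an earlier result of either kind for a growing number of changes, even for scalar Gaussian data.

**Summary of approach** We observe $C[0,1]$-valued random variables
$$X_j=\mu_i+\epsilon_j,\qquad \tau_i<j\le\tau_{i+1},\quad i=0,\dots,m,\tag{1}$$
where $0=\tau_0<\dots<\tau_{m+1}=n$. All parameters are unknown and may depend on $n$. Let $\|\cdot\|$ be the supremum norm and put
$$n_i=\tau_{i+1}-\tau_i,\qquad \ell_i=\min(n_{i-1},n_i),\qquad \delta_i=\|\mu_i-\mu_{i-1}\|,\qquad \lambda(h)=\log(en/h).$$
The smallest and largest $n_i$ are denoted by $n_{\min}$ and $n_{\max}$. The relevant phases are indexed by $I=I(\Delta)$, where
$$I(x)=\{0\}\cup\{1\le i\le m:\delta_i>x\}.\tag{2}$$
Our only condition on the jumps is
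$$\ell_i\delta_i^2\ge A\,\lambda(\ell_i),\qquad i=1,\dots,m.\tag{3}$$
Up to the value of $A$, this is what is needed to detect the changes at all (Frick et al., 2014; Verzelen et al., 2023).

Let $G$ be a centred Gaussian process with the long run covariance $\Gamma(s,t)=\sum_{j\in\mathbb Z}\mathbb E[\epsilon_0(s)\epsilon_j(t)]$. Put $\sigma^2(t)=\Gamma(t,t)$, let $F$ be the distribution function of $\|G/\sigma\|$, and write $\bar F=1-F$. An oracle that knows $\Gamma$ and the change points would cover $k$ of the means with bands of half-width
$$\sigma(t)\,q_k/\sqrt{n_i},\qquad q_k=\inf\{x:F(x)^k\ge1-\alpha\}.\tag{4}$$
Theorem 1 shows that this performance is attainable from the data when $A\to\infty$. Corollary 1 specialises it to the setting of Bastian et al. (2025), where it removes both the loss $\beta$ and the condition $\delta_i\ne\Delta$, and gives a polynomial rate. Theorem 2 is the converse.

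Two difficulties arise. First, bounding the worst localisation error and then applying an anti-concentration inequality would require $\ell_i\delta_i^2\gg\log^3m$ for segments of equal length, where (3) asks for $\ell_i\delta_i^2\gg\log m$. We instead dominate each localisation error by a variable that is independent of the Gaussian limits of the oracle estimators, and average over it. Second, jumps close to $\Delta$ cannot be classified consistently. We handle this by slightly randomising the threshold.

## 2 Confidence bands for a growing number of means

Let $\|f\|_\rho=\|f\|+\sup_{s\ne t}|f(s)-f(t)|/|s-t|^\rho$. We make the following assumptions, the last of which also fixes a block length $L$.

**(B1)** The sequence $(\epsilon_j)$ is centred and strictly stationary, and $\mathbb E\|\epsilon_0\|_\rho^p\le K$ for some $p>2$ and $\rho\in(0,1]$.

**(B2)** Its $\beta$-mixing coefficients satisfy $\beta_{\rm mix}(k)\le Kk^{-a}$ for some $a>p/(p-2)$.

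**(B3)** $\sigma^2(t)\ge1/K$ for all $t$.

**(B4)** $n_{\min}\ge n^\gamma$ and $L=\lceil n^{\gamma_1}\rceil$, where $\gamma_0:=\frac{2(a+p)}{p(a+1)}<\gamma_1<\gamma<1$.

Condition (B2) ensures $\gamma_0<1$. With all moments and geometric mixing, $\gamma$ can be arbitrarily small. Throughout this section $c,C,\xi_0$ are positive constants depending only on $\alpha,K,p,\rho,a,\gamma_1,\gamma$. The values of $c$ and $C$ may change from line to line.

For an interval $Q$ of integers write $X(Q)=\sum_{j\in Q}X_j$ and $S(Q)=\sum_{j\in Q}\epsilon_j$. Consider linear functionals $\psi$ with $|\psi(f)|\le\|f\|_\rho$. By Davydov's inequality, the lag $k$ covariances of such functionals of the errors are $O(k^{-a(1-2/p)})$. Therefore
$$\operatorname{Var}\psi(S(Q))\le C|Q|,\qquad \big||Q|^{-1}\mathbb E[S(Q)(s)S(Q)(t)]-\Gamma(s,t)\big|\le C|Q|^{-c}.\tag{5}$$
In particular $\mathbb E(G(s)-G(t))^2\le C|s-t|^{2\rho}$ and $\|1/\sigma\|_\rho\le C$. Kolmogorov's continuity theorem and Gaussian concentration give
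$$\mathbb P(\|G\|_{\rho/2}>y)\le Ce^{-cy^2}.\tag{6}$$
Since $F$ is continuous by Lemma 4 below, it follows that
$$F(q_k)^k=1-\alpha,\qquad \alpha/k\le\bar F(q_k)\le C/k,\qquad c\le q_k\le C\sqrt{\log(ek)}.\tag{7}$$

Algorithm 1 has tuning parameters $L$, $\xi$ and $w$. Its first step is a variant of the scans of Baranowski et al. (2019) and Kutta et al. (2025), and its second is a local refit of a familiar kind. These replace the binary segmentation used by Bastian et al. (2025). The bootstrap is theirs, except that blocks do not cross the estimated change points. Random thresholds are used for a similar purpose by Impagliazzo et al. (2022).

---

**Algorithm 1** Segmentation and bootstrap quantiles

1. **Scan** the windows $(u-h,u+h]$ with $h\in\{L,2L,4L,\dots\}$ and $2h\le u\le n-2h$, in order of increasing $h$. Call a window significant if
$$\|X((u,u+h])-X((u-h,u])\|>\xi\sqrt{h\lambda(h)}.$$
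Keep it if it is significant and disjoint from all windows kept before. Let $\hat m$ be the number of kept windows.
2. **Refine** each kept window. Let $\bar X_-$ and $\bar X_+$ be the averages over $(u-2h,u-h]$ and $(u+h,u+2h]$. Let $\hat t$ maximise $|\bar X_+-\bar X_-|$ and let $\hat s$ be the sign of $(\bar X_+-\bar X_-)(\hat t)$. Minimise
$$v\mapsto\hat s\sum_{j=u-h+1}^{v}\Big(X_j-\frac{\bar X_++\bar X_-}2\Big)(\hat t)$$
over $u-h<v<u+h$. Call the minimisers $\hat\tau_1<\dots<\hat\tau_{\hat m}$, and put $\hat\tau_0=0$, $\hat\tau_{\hat m+1}=n$.
3. **Compute** $\hat n_i=\hat\tau_{i+1}-\hat\tau_i$ and $\hat\mu_i=X((\hat\tau_i,\hat\tau_{i+1}])/\hat n_i$.
4. **Select** $\hat I=\{0\}\cup\{i:\|\hat\mu_i-\hat\mu_{i-1}\|>\Delta'\}$, where $\Delta'$ is an independent uniform variable on $[\Delta,\Delta+w]$.
5. **Compute** $B_j=L^{-1/2}\{X((j,j+L])-L\hat\mu_i\}$ for $j\in\mathcal B_i=\{\hat\tau_i,\dots,\hat\tau_{i+1}-L\}$. With independent standard normal $\nu_j$, put
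$$\hat\sigma^2=\frac1n\sum_i\sum_{j\in\mathcal B_i}B_j^2,\qquad \hat\mu_i^*=\frac1{\hat n_i}\sum_{j\in\mathcal B_i}\nu_jB_j.$$
6. **Compute**, for a non-empty index set $J$, the $(1-\alpha)$-quantile $\hat q_J$ of $\max_{i\in J}\sqrt{\hat n_i}\,\|\hat\mu_i^*/\hat\sigma\|$ given the data, with $0/0=0$.

---

The bands for the set $J$ are
$$\hat\mu_i^\pm(t)=\hat\mu_i(t)\pm\hat\sigma(t)\,\hat q_J/\sqrt{\hat n_i},\qquad i\in J.\tag{8}$$
Bastian et al. (2025) write the level $1-\alpha/2$ at this point. We use $1-\alpha$ because the statistic is already two-sided. Let $\mathcal C(J)$ be the event that $\hat m=m$ and that $\hat\mu_i^-(t)\le\mu_i(t)\le\hat\mu_i^+(t)$ for all $i\in J$ and $t\in[0,1]$.

**Theorem 1** *Suppose that (B1)–(B4) and (3) hold and that $\xi_0\le\xi\le\sqrt A/10$. Put*
$$r_n=A^{-1/2}+e^{-c\xi^2\lambda(n_{\max})}+n^{-c}.$$

*(a) For every deterministic non-empty $J\subset\{0,\dots,m\}$,*
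$$|\mathbb P(\mathcal C(J))-(1-\alpha)|\le Cr_n.$$
*The same holds if the half-widths in (8) are replaced by the oracle half-widths (4) with $k=|J|$.*

*(b) With probability at least $1-Cr_n$, we have $\hat m=m$ and the ratio of the half-widths (8) and (4) differs from one by at most $Cr_n$, for all $J$, $i$ and $t$.*

*(c) For every $\Delta\in\mathbb R$ and $w>0$, with $r_n'=r_n+(\log n)^{3/2}/(w\sqrt{n_{\min}})$,*
$$|\mathbb P(\mathcal C(\hat I))-(1-\alpha)|\le Cr_n',\qquad \mathbb P\big(I(\Delta+w)\subset\hat I\subset I(\Delta)\big)\ge1-Cr_n'.$$

Part (c) allows any number of jumps at or near $\Delta$. If no relevant phase may be omitted, one runs the algorithm with $\Delta-w$ in place of $\Delta$. Then all $\mu_i$, $i\in I$, are reported and covered with probability at least $1-\alpha-Cr_n'$.

**Proof** Here and in the lemmas we may assume that $n$ is large. Write $\lambda_i=\lambda(n_i)$.

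*Step 1: reduction to Gaussian variables.* Lemmas 3 and 5 below provide independent copies $Z_0,\dots,Z_m$ of $G$ and variables $U_0,\dots,U_m\ge0$ such that $(U_i)_i$ is independent of $(Z_i)_i$ and
$$\mathbb P(U_i>u)\le Ce^{-b_iu},\qquad b_i=c\sqrt{A\lambda_i}.\tag{9}$$
They also provide an event $\Omega$ with $\mathbb P(\Omega^c)\le Cr_n$ on which $\hat m=m$ and, for all $i$ and $J$,
$$\big\|\{\sqrt{\tilde n_i}(\hat\mu_i-\mu_i)-Z_i\}/\sigma\big\|\le U_i+Cn^{-c},\qquad\tilde n_i\in\{n_i,\hat n_i\},\tag{10}$$
$$U_i\le\sqrt{\lambda_i},\qquad|\hat n_i/n_i-1|\le CA^{-1/2},\qquad\|\hat\mu_i-\mu_i\|\le C\sqrt{(\log n)/n_i},\tag{11}$$
$$\|\hat\sigma/\sigma-1\|+|\hat q_J-q_{|J|}|\le Cn^{-c}.\tag{12}$$
Together with (7) this proves (b). Put $T_i=\sqrt{\hat n_i}\|(\hat\mu_i-\mu_i)/\hat\sigma\|$ and $\zeta_i=\|Z_i/\sigma\|$. For some $\eta=Cn^{-c}$ we have $|T_i-\zeta_i|\le U_i+\eta$ and $|\hat q_J-q_{|J|}|\le\eta$ on $\Omega$.

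*Step 2: averaging over the localisation errors.* Let $J$ be deterministic with $|J|=k$. Let $q=q_{k'}$ with $k/2\le k'\le2k$, and put $\theta=q+1$. Conditioning on $U_i$ and using Lemma 4(a), (7), (9) and the Cauchy–Schwarz inequality, we obtain
$$\sum_{i\in J}\mathbb P\big(|\zeta_i-q|\le U_i+2\eta,\ U_i\le\sqrt{\lambda_i}\big)\le\frac Ck\sum_{i\in J}\theta\,(b_i^{-1}+\eta)M_i,$$
where $M_i^2=\mathbb E[e^{4\theta U_i}1\{U_i\le\sqrt{\lambda_i}\}]$.

If $b_i\ge8\theta$, then $M_i\le C$ by (9). Otherwise $\sqrt{\lambda_i}\le C\theta/\sqrt A$, so $M_i\le e^{C\theta^2/\sqrt A}\le(ek)^{1/4}$. The last bound uses (7) and $A\ge100\xi_0^2$ with $\xi_0$ large.

Indices with $\lambda_i\ge\frac12\log(ek)$ satisfy $\theta/b_i\le CA^{-1/2}\le1/8$. They therefore contribute at most $C(A^{-1/2}+\theta\eta)$. The other indices have $n_i>n/\sqrt k$, so there are at most $\sqrt k$ of them. They contribute at most $Ck^{-1/4}\theta(A^{-1/2}+\eta)$. The whole sum is thus at most $Cr_n$.

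On $\Omega$, and outside the events in this sum, each inequality $T_i\le q\pm\eta$ is equivalent to $\zeta_i\le q$. Hence
$$\Big|\mathbb P\Big(\Omega\cap\big\{\max_{i\in J}T_i\le q_{k'}\pm\eta\big\}\Big)-(1-\alpha)^{k/k'}\Big|\le Cr_n.\tag{13}$$
Taking $k'=k$ proves the first claim in (a). The second follows in the same way from (10) with $\tilde n_i=n_i$.

*Step 3: selection.* By (11), the estimated jump sizes are within $s=C\sqrt{(\log n)/n_{\min}}$ of the true ones on $\Omega$. Condition on $\Delta'$. The sets $J^-=I(\Delta'+s)$ and $J^+=I(\Delta'-s)$ are then deterministic, with sizes $k^-\le k^+$. On $\Omega$ we have $J^-\subset\hat I\subset J^+$, and therefore
$$\Big\{\max_{i\in J^+}T_i\le q_{k^-}-\eta\Big\}\subset\mathcal C(\hat I)\subset\Big\{\max_{i\in J^-}T_i\le q_{k^+}+\eta\Big\}.$$
If $k^+\le2k^-$, then (13) gives
$$|\mathbb P(\mathcal C(\hat I)\mid\Delta')-(1-\alpha)|\le Cr_n+C\log(k^+/k^-).$$
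Otherwise this bound is trivial. The function $x\mapsto\log|I(x)|$ is monotone with values in $[0,\log n]$, so $\mathbb E\log(k^+/k^-)\le2s(\log n)/w$. This proves the first claim in (c). The inclusions in the second claim hold on $\Omega\cap\{\Delta+s\le\Delta'\le\Delta+w-s\}$. ∎

We now supply the lemmas. The first is a Gaussian coupling whose error adapts to the length of the interval. It follows the blocking and discretisation scheme of Dehling (1983); see also Kutta and Kokoszka (2025).

**Lemma 1** *On an extended probability space there are independent copies $G_1,\dots,G_n$ of $G$, a constant $\kappa\ge c$, and an event $\Omega_1$ with $\mathbb P(\Omega_1^c)\le C(e^{-c\xi^2\lambda(n_{\max})}+n^{-c})$, with the following property. Writing $W(Q)=\sum_{j\in Q}G_j$, on $\Omega_1$ all intervals $Q\subset(0,n]$ satisfy*
$$\|S(Q)-W(Q)\|\le n^{-\kappa}\sqrt{|Q|\vee L},\tag{14}$$
$$\|W(Q)\|\le\tfrac{\xi}{20}\sqrt{|Q|\lambda(|Q|)}\quad\text{if }|Q|\le n_{\max},\tag{15}$$
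$$\|W(Q)\|_{\rho/2}\le C\sqrt{|Q|\log n},\qquad\max_{j\le n}\|\epsilon_j\|_\rho\le n.\tag{16}$$

**Proof** We first treat (15) and (16), which do not depend on the coupling. The bounds (16) follow from (6), (B1) and a union bound. By (6) and Lévy's inequality, every interval $Q'$ satisfies
$$\mathbb P\Big(\max_{Q\subset Q'}\|W(Q)\|>y\sqrt{|Q'|}\Big)\le Ce^{-cy^2}.\tag{17}$$
For $h=2^{-r}n_{\max}\ge1$, each $Q$ with $h/2<|Q|\le h$ lies in one of $Cn/h$ fixed intervals of length at most $4h$. So (15) fails at this scale with probability at most $Ce^{(1-c\xi^2)\lambda(h)}$. Summing over $r\ge0$ gives the stated bound if $\xi_0$ is large.

For (14), put $\eta=(\gamma_1-\gamma_0)/10$ and
$$g=\lceil n^{1/(a+1)+\eta}\rceil,\qquad x=n^{\gamma_0/2+2\eta},\qquad N=\lceil n^\eta\rceil.$$
Let $M\asymp n^{\gamma_0+8\eta}$ be a multiple of $Ng$. Since $p\gamma_0/2=1+(p-1)/(a+1)$,
$$ng^{p-1}x^{-p}+\frac ng\beta_{\rm mix}(g)+\frac{Nx}{\sqrt M}+\sqrt{\frac ML}\le Cn^{-\eta}.\tag{18}$$
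Cover $(0,n]$ by consecutive long blocks of length $M$. Divide these into medium blocks of length $Ng$, and those into short blocks of length $g$.

*Truncation.* Let $Y_r$ and $R_r$ be the sums of $\epsilon_j$ and of $\|\epsilon_j\|_\rho$ over the $r$th short block. Let $\bar Y_r$ be the centred version of $Y_r1\{R_r\le x\}$. From $\mathbb ER_r^p\le Kg^p$ and (18),
$$\mathbb P(\max_rR_r>x)\le Cn^{-\eta},\qquad\sum_r\mathbb E[R_r;R_r>x]\le Cx,\qquad\mathbb E[R_r^2;R_r>x]\le Cgx^2/n.\tag{19}$$
Hence, with probability at least $1-Cn^{-\eta}$, every $S(Q)$ is within $Cx$ of the sum of the $\bar Y_r$ over the short blocks contained in $Q$.

*Discretisation.* Berbee's lemma (Rio, 2017, Chapter 5) states that functions of blocks separated by gaps of length $g$ can be coupled with independent copies, each differing from its original with probability at most $\beta_{\rm mix}(g)$. We apply it to the odd and to the even $\bar Y_r$, at a total cost $Cn^{-\eta}$. For $\psi$ as in (5) we have $|\psi(\bar Y_r)|\le2x$ and $\operatorname{Var}\psi(\bar Y_r)\le Cg$. Bernstein's inequality shows that, with probability at least $1-Cn^{-\eta}$,
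$$\Big|\sum_{r\in\mathcal R}\psi(\bar Y_r)\Big|\le C\big(\sqrt{g|\mathcal R|}+x\big)\log n\tag{20}$$
simultaneously for any prescribed polynomial number of pairs $(\mathcal R,\psi)$.

Let $\Pi$ be linear interpolation at the nodes $0,1/d,\dots,1$, where $d\le n$ is chosen below. Apply (20) to $\psi(f)=f(t)$ and $\psi(f)=d^\rho(f-\Pi f)(t)$, with $t$ in a sufficiently fine grid of polynomial size. All Hölder constants involved are polynomially bounded, so the estimates extend to every $t$. We obtain, for all $Q$,
$$\|S(Q)\|\le C(\sqrt{|Q|}+x)\log n,\qquad\|S(Q)-\Pi S(Q)\|\le C(d^{-\rho}\sqrt{|Q|}+x)\log n.\tag{21}$$
Likewise, omitting the last short block of every medium block changes the sum over $Q$ by at most $C(\sqrt{|Q|/N}+x)\log n$.

*Coupling.* For each medium block, evaluate the sum of its first $N-1$ variables $\bar Y_r$ at the nodes. By Berbee's lemma we may replace these vectors by i.i.d. ones, again at cost $Cn^{-\eta}$. Their Euclidean norms are at most $2Nx\sqrt{d+1}$. By (19), truncation changed each coordinate by at most $CNx\sqrt{g/n}\le Cn^{-\eta}\sqrt{Ng}$ in $L^2$. By (5), their covariance matrix divided by $Ng$ therefore differs entrywise from $\Gamma$ by at most $Cn^{-c}$, with $c$ not depending on $d$.

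We use two bounds for the quadratic Wasserstein distance $\mathcal W_2$.

- A sum of $k$ i.i.d. centred vectors in $\mathbb R^{d+1}$ of norm at most $b$ is within $5b\sqrt{d+1}(1+\log k)$ of the Gaussian law with the same covariance (Zhai, 2018, Theorem 1.1).
- For centred Gaussian laws, $\mathcal W_2^2\le\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm HS}^2\le\|\Sigma_1-\Sigma_2\|_{\rm tr}$, by the Powers–Størmer inequality.

By (18), the sum of the vectors in a long block is thus within $Cd\,n^{-2c_1}\sqrt M$ of the law of $\sqrt MG$ at the nodes. Here $c_1\in(0,1)$ does not depend on $d$, and we choose $d=\lceil n^{c_1}\rceil$. Couple the long blocks optimally and independently. Then draw the $G_j$ from their conditional law given the resulting Gaussian block sums.

At each node the coupling errors of the long blocks are i.i.d. and centred, with $L^2$-norm at most $Cn^{-c_1}\sqrt M$. Their $L^r$-norm is at most $C_r\sqrt M$ for every $r\ge2$, by Bernstein's inequality and $Nx\le C\sqrt M$. If $Q$ is a union of consecutive long blocks, Rosenthal's inequality bounds the $L^r$-norm of the accumulated error by
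$$C_r\big(n^{-c_1}\sqrt{|Q|}+n^{1/r}\sqrt M\big).$$
There are at most $Cn^3$ pairs of such a $Q$ and a node. With probability at least $1-C/n$, none of the errors exceeds $n^{4/r}$ times this bound.

Take $r$ large. Adding the truncation error, the omitted blocks, and the interpolation errors controlled by (21) and (16) proves (14) for these $Q$. A general interval consists of such a union and at most two pieces shorter than $M$. By (16), (18) and (21), these pieces contribute at most $Cn^{-\eta}\sqrt L\log n$. ∎

**Lemma 2** *On $\Omega_1$ we have $\hat m=m$. Moreover, with $Q_i=(\tau_i\wedge\hat\tau_i,\tau_i\vee\hat\tau_i]$ and $d_i=|Q_i|$,*
$$d_i\le\ell_i/4,\qquad\delta_id_i\le4\|S(Q_i)\|,\qquad i=1,\dots,m.\tag{22}$$

**Proof** By (14) and (15), $\|S(Q)\|\le\frac\xi{10}\sqrt{h\lambda(h)}$ whenever $L\le h=|Q|\le n_{\max}$. A significant window must therefore straddle a change point, meaning that $u-h<\tau_i<u+h$ for some $i$.

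Choose an admissible $h_i\in(\ell_i/16,\ell_i/8]$. Since $\lambda(h_i)\le4\lambda(\ell_i)$ and $A\ge100\xi^2$, condition (3) gives $h_i\delta_i\ge\frac54\xi\sqrt{h_i\lambda(h_i)}$. So the window $(\tau_i-h_i,\tau_i+h_i]$ is significant. It is either kept or meets a kept window with $h\le h_i$. In both cases a kept window with $h\le h_i$ lies within distance $3h_i$ of $\tau_i$. This window straddles $\tau_i$ and no other change point. Two windows straddling the same point intersect, so there are no further kept windows. Thus $\hat m=m$ and $d_i\le2h_i\le\ell_i/4$.

The significance of the kept window implies $h\delta_i\ge\frac8{10}\xi\sqrt{h\lambda(h)}$. Its two flanking intervals lie in segments $i-1$ and $i$. Hence $\|\bar X_--\mu_{i-1}\|$ and $\|\bar X_+-\mu_i\|$ are at most $\delta_i/8$, and $|(\bar X_+-\bar X_-)(\hat t)|\ge3\delta_i/4$. Apart from the noise $\hat s\epsilon_j(\hat t)$, the summands in step 2 of the algorithm are then at most $-\delta_i/4$ for $j\le\tau_i$ and at least $\delta_i/4$ for $j>\tau_i$. Comparing the criterion at $\hat\tau_i$ and $\tau_i$ completes the proof. ∎

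**Lemma 3** *Let $Z_i=W((\tau_i,\tau_{i+1}])/\sqrt{n_i}$. There is a vector $(U_i)_i$, independent of $(Z_i)_i$ and satisfying (9), such that (10) and (11) hold on an event $\Omega_2\subset\Omega_1$ with $\mathbb P(\Omega_2^c)\le Cr_n$.*

**Proof** For $j$ in segment $i$ put $G_j^\circ=G_j-Z_i/\sqrt{n_i}$, and let $W^\circ(Q)=\sum_{j\in Q}G_j^\circ$. The families $(G_j^\circ)_j$ and $(Z_i)_i$ are jointly Gaussian and uncorrelated, hence independent. Define $V_0=V_{m+1}=0$ and
$$V_i=\max_Q\big\{\|W^\circ(Q)\|-\delta_i|Q|/16\big\},\qquad1\le i\le m,$$
where $Q$ ranges over $(\tau_i-u,\tau_i]$ and $(\tau_i,\tau_i+u]$ with $0\le u\le\ell_i$.

For these intervals $\|W^\circ(Q)\|\le\|W(Q)\|+\sqrt{|Q|}(\|Z_{i-1}\|+\|Z_i\|)$. By (6) and (17), the maximum of $\|W^\circ(Q)\|$ over $|Q|\le h$ exceeds $y\sqrt h$ with probability at most $Ce^{-cy^2}$. If $\delta_iV_i>v\ge1$, then for some integer $r\ge0$ this maximum, with $h=2^rv/\delta_i^2$, exceeds $2^rv/(32\delta_i)$. Consequently
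$$\mathbb P(\delta_iV_i>v)\le C\sum_{r\ge0}e^{-c2^rv}\le Ce^{-cv}.$$
Put $U_i=C_1(V_i+V_{i+1})/\sqrt{n_i}$ for a large constant $C_1$. By (3), each jump adjacent to segment $i$ has size at least $\sqrt{A\lambda_i/n_i}$. This proves (9).

Now work on $\Omega_1$. By (15) and (3),
$$\|Z_l\|/\sqrt{n_l}\le\delta_i/200,\qquad l\in\{i-1,i\}.\tag{23}$$
With (14) this yields $\|S(Q_i)\|\le V_i+\delta_id_i/8+n^{-\kappa}\sqrt{\ell_i}$. By (22) it follows that
$$\delta_id_i+\|S(Q_i)\|\le10\big(V_i+n^{-\kappa}\sqrt{\ell_i}\big).\tag{24}$$

The function $\hat n_i(\hat\mu_i-\mu_i-Z_i/\sqrt{n_i})$ is the sum of four terms, where contributions of the endpoints $0$ and $n$ are zero:

- the coupling error on segment $i$;
- the noise $\pm S(Q_i)\pm S(Q_{i+1})$;
- the bias from misassigned observations;
- the term $(n_i-\hat n_i)Z_i/\sqrt{n_i}$.

Each of the last two has norm at most $\delta_id_i+\delta_{i+1}d_{i+1}$, the fourth by (23). By (14) and (24), the total has norm at most $C(V_i+V_{i+1}+n^{-\kappa}\sqrt{n_i})$. Since $n_i/2\le\hat n_i\le3n_i/2$, we obtain (10) with $\tilde n_i=n_i$. For $\tilde n_i=\hat n_i$ we use in addition
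$$|\sqrt{\hat n_i/n_i}-1|\,\|Z_i\|\le(\delta_id_i+\delta_{i+1}d_{i+1})/\sqrt{n_i}.$$

Let $\Omega_2=\Omega_1\cap\{U_i\le\sqrt{\lambda_i}\text{ for all }i\}$. Since $\sum_ie^{-\lambda_i}=1/e$ and $\lambda_i\ge1$, (9) gives
$$\mathbb P(\Omega_1\setminus\Omega_2)\le C\sum_ie^{-c\sqrt A\lambda_i}\le CA^{-1/2}.$$
By (24) we have $|\hat n_i/n_i-1|\le C(U_i+1)/\sqrt{A\lambda_i}$. Together with (10) and (16), this proves (11). ∎

The next lemma rests on a monotonicity property observed by Chernozhukov et al. (2015). The factor $\bar F(q)$ in part (a) is what permits the union bound in Step 2.

**Lemma 4** *(a) $F$ is continuous. For $q,u\ge0$ and $\theta=q+1$,*
$$F(q+u)-F(q-u)\le2\bar F(q)\,\theta u\,e^{2\theta u}.$$
*(b) Let $\eta\le c$, and let $H$ be a distribution function with $F(x-\eta)^k-\eta\le H(x)\le F(x+\eta)^k+\eta$ for all $x$. Then the $(1-\alpha)$-quantile of $H$ is within $C\eta$ of $q_k$.*

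**Proof** Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Let $Y_1,\dots,Y_N$ be jointly Gaussian standard normal variables with correlations $r_{jl}<1$ for $j\ne l$. Conditioning on $Y_j$ gives
$$\mathbb P(\max_jY_j>x)=\int_x^\infty\sum_j\mathbb P\big(Y_l-r_{jl}Y_j\le(1-r_{jl})z\text{ for all }l\ne j\big)\,d\Phi(z).$$
The integrand is non-decreasing, so $\mathbb P(\max_jY_j>x)/\bar\Phi(x)$ is non-decreasing. Apply this to the variables $\pm G(t)/\sigma(t)$, with duplicates removed, and let $t$ exhaust a dense set. It follows that $\bar F/\bar\Phi$ is non-decreasing. The normal hazard rate at $z$ is at most $z_++1$, so
$$\bar F(x)\le\bar F(y)e^{(y+1)(y-x)},\qquad x\le y,\quad y\ge0.$$
This implies continuity. It also gives
$$\bar F(q-u)-\bar F(q+u)\le2u(\theta+u)\bar F(q-u)\le2u(\theta+u)e^{\theta u}\bar F(q),$$
and (a) follows from $\theta+u\le\theta e^{\theta u}$.

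For (b), note that $F^k$ is the distribution function of the supremum of a Gaussian process with unit variances. By the Gaussian isoperimetric inequality, $F(q_k+u)^k\ge\Phi(z+u)$ and $F(q_k-u)^k\le\Phi(z-u)$, where $z=\Phi^{-1}(1-\alpha)$. Take $u=C\eta$. ∎

**Lemma 5** *Inequality (12) holds for all $J$ on an event $\Omega\subset\Omega_2$ with $\mathbb P(\Omega_2\setminus\Omega)\le C/n$.*

**Proof** *Covariances.* Put $B_j^0=W((j,j+L])/\sqrt L$, and let $\mathcal B$ be a set of at least $n^\gamma/4$ consecutive indices. Splitting $\mathcal B$ into residue classes modulo $L$, within which the $B_j^0$ are independent, shows that
$$|\mathcal B|^{-1}\sum_{j\in\mathcal B}B_j^0(s)B_j^0(t)-\Gamma(s,t)$$
has $L^r$-norm at most $C_r\sqrt{L/n^\gamma}$ for every $r$. We take $r$ large, apply a union bound over $\mathcal B$ and a polynomial grid of $(s,t)$, and interpolate by (16). Thus all these differences are at most $Cn^{-c}$ on an event $\Omega$ of the required kind. We work on $\Omega$ from now on.

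For $j\in\mathcal B_i$, the difference $B_j-B_j^0$ consists of a coupling error of norm at most $n^{-\kappa}$, the term $-\sqrt L(\hat\mu_i-\mu_i)$, and a bias from misassigned observations. The bias from $Q_i$ affects at most $d_i$ blocks and has norm at most $\delta_i(d_i\wedge L)/\sqrt L$. By (14), (16) and (22),
$$\delta_i^2d_i^2\le C(d_i\vee L)\log n.\tag{25}$$
So the squared norms of these biases sum to at most $CL\log n$, and likewise for $Q_{i+1}$. With (11) we get
$$\hat n_i^{-1}\sum_{j\in\mathcal B_i}\|B_j-B_j^0\|^2\le C\big(n^{-2\kappa}+L(\log n)/n_i\big)\le Cn^{-c}.$$
By the Cauchy–Schwarz inequality, $\hat\Gamma_i(s,t)=\hat n_i^{-1}\sum_{j\in\mathcal B_i}B_j(s)B_j(t)$ is uniformly within $Cn^{-c}$ of $\Gamma$. Since $\hat\sigma^2(t)=\sum_i(\hat n_i/n)\hat\Gamma_i(t,t)$, the bound for $\hat\sigma$ follows.

*Discretisation.* Put $f_i=d_i(\mu_i-\mu_{i-1})$ and $f_0=f_{m+1}=0$. Then $\|f_i\|\le n$ by (25). Each $B_j$ with $j\in\mathcal B_i$ is a linear combination of $\epsilon_1,\dots,\epsilon_n,f_i,f_{i+1}$ with coefficients bounded by 2.

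Divide $[0,1]\times[-n,n]^2$ into cubes of side $n^{-D}$. Choose one point $t$ for each cube visited by $(t,f_i(t),f_{i+1}(t))$, and call the resulting set $\mathcal T_i$. If the constant $D$ is large, (16) shows that every $t$ has a $t'\in\mathcal T_i$ with $|t-t'|\le n^{-D}$ and $|(B_j/\sigma)(t)-(B_j/\sigma)(t')|\le n^{-3}$ for all $j\in\mathcal B_i$. Restricting the suprema to the $\mathcal T_i$ therefore changes $\max_{i\in J}\sqrt{\hat n_i}\|\hat\mu_i^*/\sigma\|$ by at most $1/n$, except with conditional probability $C/n$. By (6), the same is true with fresh independent copies of $G$ in place of the $\sqrt{\hat n_i}\hat\mu_i^*$.

*Comparison.* Given the data, the processes $\sqrt{\hat n_i}\hat\mu_i^*$ are independent and Gaussian with covariances $\hat\Gamma_i$. Theorem 2 of Chernozhukov et al. (2015) concerns two centred Gaussian vectors in $\mathbb R^N$, one with unit variances, whose covariances differ entrywise by at most $\varepsilon$. It bounds the Kolmogorov distance between their maxima by $C\varepsilon^{1/3}(1\vee\log(N/\varepsilon))^{2/3}$.

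Apply it to the values on the $\mathcal T_i$, $i\in J$, taken with both signs. Then Lemma 4(b) applies with $\eta=Cn^{-c}$, for every $J$. Finally, replacing $\sigma$ by $\hat\sigma$ multiplies the quantile by $1+O(n^{-c})$, and (7) completes the proof. ∎

## 3 Application to pronounced and weak changes

### 3.1 I: Confidence bands for a fixed number of phases

**Corollary 1** *Let the error process satisfy Conditions (A1)–(A4) of Dette and Kokot (2022) for a metric $|s-t|^\rho$, and let $\sigma^2>0$. Let $m$ and the $\mu_i$ be fixed, with all $\delta_i>0$ and $\tau_i=\lfloor ns_i\rfloor$ for fixed $0<s_1<\dots<s_m<1$. Take $L=\lceil n^{3/4}\rceil$, $\xi=\log n$ and $w=n^{-1/4}$. Then, whether or not some jumps equal $\Delta$,*
$$\mathbb P\big(\{\hat I=I\}\cap\mathcal C(I)\big)=1-\alpha+O(n^{-c}).$$

**Proof** Condition (A3) bounds the Hölder constants of all $\epsilon_j$ by one finite random variable. By ergodicity they are then bounded by a constant. With (A2), this gives (B1) for $p=4$. Condition (A4) implies $\sum_kk^2\varphi(k)^{1/2}<\infty$ for the non-increasing $\varphi$-mixing coefficients, so $\beta_{\rm mix}(k)\le\varphi(k)\le Ck^{-6}$. Hence $\gamma_0=5/7$, and (B4) holds with $\gamma=7/8$ for large $n$. Condition (B3) follows from the continuity of $\sigma$. Finally, (3) holds with $A\asymp n$, and $I(\Delta+w)=I$ for large $n$. Apply Theorem 1(c). ∎

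### 3.2 II: Comparison with the oracle at the detection boundary

For $x\in\mathbb R^2$ let $f_x(t)=x_1\cos2\pi t+x_2\sin2\pi t$, so that $\|f_x\|=|x|$. Let the errors be $\epsilon_j=f_{\chi_j}$ with independent standard normal vectors $\chi_j$. They satisfy (B1)–(B3) for all $p$ and $a$, with $\sigma=1$, $\bar F(x)=e^{-x^2/2}$ and $q_k^2\asymp\log(ek)$.

**Theorem 2** *For these errors and any $\alpha\in(0,1)$ and $\Delta>0$, there is $c>0$ such that the following holds. Let $k\ge1$, $A\ge1$ and $Ak\log(ek)\le cn$. For arbitrary estimators $\tilde\mu_i$ there is a model (1) satisfying (3), with $m=2k-1$, $n_{\min}\ge\lfloor n/(3k)\rfloor$ and $I=\{0,2,\dots,2k-2\}$, in which*
$$\mathbb P\big(\|\tilde\mu_i-\mu_i\|\le q_k/\sqrt{n_i}\text{ for all }i\in I\big)\le1-\alpha-c/A.$$

The proof is Bayesian. A prior supported on (3) carries information about the means, which could offset the uncertainty about the locations. In two dimensions this information can be made negligible by spreading the prior on a logarithmic scale. The same phenomenon underlies the admissibility results of Joshi (1969) and Brown (1971).

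**Proof** *Step 1: the prior.* Put $q=q_k$ and
$$\ell=\lfloor n/(3k)\rfloor,\qquad h=\Big\lfloor\frac{c_0\ell}{A\log(6ek)}\Big\rfloor,\qquad v=\sqrt{h/\ell},\qquad\eta=vq.$$
We will first choose $R\ge2$ large and then $c_0\le e^{-2R}$ small. The constant in the statement is chosen last, so that $h\ge1\vee(e^{2R}/\Delta^2)$. Then $\eta^2\asymp c_0/A$, so $\eta$ and $v$ can be taken as small as needed. Until $R$ is fixed, $c$ and $C$ depend on $\alpha$ only.

On $\mathbb R^2$ define $u(x)=(1-|\log|x||/R)_+$, and put $N=\int u^2$. Let $\Lambda(x)$ be the Lipschitz constant of $u$ on the disc of radius $\varepsilon=e^{-R}/4$ about $x$. It vanishes unless $e^{-R}/2\le|x|\le2e^R$, and it is at most $2/(R|x|)$. Hence
$$\int\Lambda^2\le C/R.\tag{26}$$

Divide the sample into $k$ periods of length $3\ell$, attaching the remainder to the last one. In period $r$ the mean is $3r\Delta\cos2\pi t$, with $f_\vartheta/\sqrt\ell$ added on the first $\ell+\omega h$ observations. Here $\omega$ is uniform on $\{0,1\}$ and $v\vartheta$ has density $u^2/N$. All these variables are independent, within and across periods.

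The jumps within periods lie in $[e^{-R}/\sqrt h,\,e^R/\sqrt h]$, so they are at most $\Delta$. Those between periods are at least $2\Delta$. Since $\lambda(\ell)\le\log(6ek)$, condition (3) holds and $I$ is as stated.

*Step 2: the posterior in one period.* After removing the known baseline, sufficient statistics are the independent vectors $y\sim\mathcal N(\vartheta,\mathrm{Id})$ and $y'\sim\mathcal N(\omega v\vartheta,\mathrm{Id})$. Put $a_\omega=\sqrt{1+\omega v^2}$ and
$$y_\omega=\frac{y+\omega vy'}{a_\omega^2},\qquad y_\omega'=\frac{y'-\omega vy}{a_\omega},\qquad x_\omega=vy_\omega,\qquad z_\omega=a_\omega(\vartheta-y_\omega).$$
Let $\phi$ be the standard normal density on $\mathbb R^2$. The joint density of $(\omega,z_\omega,y,y')$ is $g_\omega\,\phi(z)\psi_\omega(z)^2$, where
$$g_\omega=\frac{v^2\phi(y'_\omega)}{2Na_\omega^2},\qquad\psi_\omega(z)=u(x_\omega+vz/a_\omega).$$
Moreover $g_\omega\,dy\,dy'=(2N)^{-1}\phi(y_\omega')\,dx_\omega\,dy_\omega'$, and $z_\omega$ is marginally standard normal.

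Fix the data and any centre for the band. Let $D=\{|z|\le q\}$ and $O=\{|z|>\varepsilon/v\}$, and assume $\eta\le\varepsilon/2$. Let $K_\omega$ be the set of $z_\omega\notin O$ for which the band covers under $\omega$. Its diameter is at most $2q$. By the isodiametric inequality its area is at most that of $D$.

Write $\phi_q=\bar F(q)/(2\pi)$ for the value of $\phi$ on $\partial D$, and $\psi_{\omega,*}=\min_D\psi_\omega$. We claim that
$$\int_{K_\omega}\phi\psi_\omega^2\le\int_D\phi\psi_\omega^2-\frac{\psi_{\omega,*}^2}2\int_{D\triangle K_\omega}|\phi-\phi_q|+C\bar F(q)\eta^2\Lambda(x_\omega)^2.\tag{27}$$
To prove it, drop the index $\omega$. The area bound gives
$$\int(1_D-1_K)\phi\psi^2\ge\int(1_D-1_K)(\phi\psi^2-\phi_q\psi_*^2).$$
On $D\setminus K$ the last integrand is at least $\psi_*^2(\phi-\phi_q)$. On $K\setminus D$ we have $\psi\le\psi_*+b$ with $b=2v|z|\Lambda(x)$. With $s=1-\phi/\phi_q$, the integrand there is at least
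$$\tfrac12\psi_*^2(\phi_q-\phi)-\phi\,\big\{b^2+(2\psi_*b-s\psi_*^2/2)_+\big\}.$$

Under the probability density $\phi/\bar F(q)$ on $D^c$, the variable $s$ is uniform on $(0,1)$ and $|z|^2=q^2-2\log(1-s)$. So $b^2$ has mean at most $C\eta^2\Lambda(x)^2$. For $s>1/2$ the positive part is at most $4b^2$. For $s\le1/2$ we have $b\le b_0=C\eta\Lambda(x)$, and
$$\int_0^\infty(2\psi_*b_0-s\psi_*^2/2)_+\,ds\le4b_0^2.$$
This proves (27).

*Step 3: no centre suits both locations.* Consider data in the set
$$E=\{(y,y'):1\le|vy|\le2,\ 1\le|y'-vy|\le2\},$$
which has Lebesgue measure $9\pi^2/v^2$. On $E$ we have $g_\omega\ge cv^2/N$ and, for small $\eta$, $\psi_{\omega,*}\ge1/2$ for both $\omega$. Also $d=|y_1-y_0|$ lies in $[v/2,2v]$.

Consider the points $\vartheta$ for which $r=|\vartheta-y_0|$ lies in $[q+d/8,\,q+d/4]$ and $\vartheta-y_0$ makes an angle of at most $\pi/3$ with $y_1-y_0$. They form a region of area at least $c\eta$. For small $\eta$ they satisfy $z_0\notin O$ and
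$$|z_0|\ge q+\frac d8,\qquad|z_1|\le(1+v^2)\Big(r-\frac d2+\frac{d^2}{2q}\Big)\le q-\frac d8.$$
Hence $|\phi(z_\omega)-\phi_q|\ge c\bar F(q)\eta$ for both $\omega$. The band is narrower under $\omega=1$ than under $\omega=0$. So each such point has $z_1\in D\setminus K_1$ or $z_0\in K_0\setminus D$. It follows that
$$\sum_\omega g_\omega\psi_{\omega,*}^2\int_{D\triangle K_\omega}|\phi-\phi_q|\ge c\,\frac{v^2}N\bar F(q)\eta^2\,1_E.\tag{28}$$

*Step 4: conclusion.* Count all $z_\omega\in O$ as covered. Then (27) and (28) bound the posterior coverage probability in one period by a function of $(y,y')$ that does not depend on the centre. By (26), the expectation of this function is at most
$$F(q)+\bar F(\varepsilon/v)-\frac{\bar F(q)\eta^2}N\Big(c-\frac CR\Big).$$
Fix $R$ with $C/R\le c/2$. The ratio $\bar F(\varepsilon/v)/\bar F(q)=\exp\{-q^2(\varepsilon^2\eta^{-2}-1)/2\}$ is $o(\eta^2)$ as $\eta\to0$, uniformly in $k$. For small $c_0$ the expectation is therefore at most $F(q)-c'\bar F(q)\eta^2$, with $c'>0$ depending only on $\alpha$.

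The periods are independent, both a priori and given the data. By (7), the prior average of the simultaneous coverage probability is at most
$$\big(F(q)-c'\bar F(q)\eta^2\big)^k\le(1-\alpha)e^{-c'\alpha\eta^2}\le1-\alpha-c/A.$$
Some model in the support of the prior has coverage no larger than this average. ∎

Theorem 1(a) with $\xi=\sqrt A/10$ and Theorem 2 show that, under (B1)–(B4), bands of oracle width can be made asymptotically valid uniformly over (3) if and only if $A\to\infty$. Consistent estimation of $m$ does not suffice. Indeed, take the models of Theorem 2 with $k\to\infty$, $k\le n^{1-\gamma}/6$ and a fixed $A\ge100\xi_0^2$. Lemmas 1 and 2 give $\mathbb P(\hat m=m)\to1$, yet the loss of coverage persists. The exact order of the unavoidable loss, which lies between $A^{-1}$ and $A^{-1/2}$, remains open.
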